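# On a short proof of the Breitenbach–Borzì convergence theorem for the SQH scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Breitenbach and Borzì that strong accumulation points of the sequential quadratic Hamiltonian (SQH) scheme satisfy Pontryagin's maximum principle (PMP). The setting is that of elliptic and parabolic control problems with a compact control set and a lower semi-continuous control cost. The hypotheses are those used in the original proof. The main ones are stability of the state and the adjoint, bounds on the state derivatives of the data (for second derivatives, between pairs of states), and quadratic growth of the augmented Hamiltonian.

One pointwise inequality bounds the PMP residual of an iterate in terms of the decrease of the Hamiltonian in the next step, and these decreases are summable. Both assertions of the theorem follow. In addition, the residual tends to zero almost everywhere along the whole sequence.

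**MSC2020:** 49K20, 49M05, 65K05.

## 1 Introduction

Pontryagin's maximum principle (PMP) suggests computing an optimal control by repeated pointwise minimisation of the Hamiltonian, which requires no derivatives with respect to the control. This idea goes back to Krylov and Chernous'ko [8]. A quadratic penalty that stabilises the update was introduced by Sakawa and Shindo [11] and analysed by Bonnans [1]. The sequential quadratic Hamiltonian (SQH) scheme of Breitenbach and Borzì [4, 5] chooses the weight of this penalty adaptively, and it applies to control problems for partial differential equations (PDEs) with discontinuous costs; see [2, 3] for extended accounts.

The main theorem of [5] is its Theorem 6, which makes two assertions under stability assumptions and a growth condition on the augmented Hamiltonian. First, every strong accumulation point of the iterates satisfies the PMP. Second, along a subsequence, the iterates satisfy the PMP pointwise up to any given tolerance. The proof in [5] rests on a descent lemma, obtained by a second-order expansion in the state and the adjoint, and on two results quoted from [4]. Subsequences are then extracted until controls, states and adjoints converge at both indices $k$ and $k+1$, and each assertion receives its own limiting argument.

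The purpose of this paper is to give a simpler proof. We follow the decrease $d_k(z)$ of the Hamiltonian in step $k$, instead of the distance between consecutive controls. The PMP residual $R_k(z)$ of the $k$-th iterate satisfies

$$0\le R_k\le d_k+C\sqrt{d_k},\qquad\text{where}\qquad \sum_k\int d_k\,dz<\infty .$$

This proves the second assertion for the whole sequence, whether or not an accumulation point exists. The first then follows by lower semi-continuity. Since $R_k$ and $d_k$ involve the same state and the same adjoint, the shifted subsequence is not needed, and neither is the comparison of consecutive Hamiltonians in [5, (13)]. No result of [4, 5] is used in the proof.

The ingredients have precedents. Estimating a cost increment by a Hamiltonian increment is classical [10]; see also [9] and [7, Lemma 2.3]. Our Lemma 1 is the estimate underlying [5, Lemma 4], with the Hamiltonian increment retained. Its proof uses the same duality relations as [5], but expands in the state only. Summability of Hamiltonian decreases appears, for a fixed large penalty in stochastic control, in the proof of Theorem 2.5 of Kerimkulov, Šiška and Szpruch [7]. For other algorithms, the PMP residual is shown to vanish in $L^1$ by Wachsmuth [13, Theorem 4.4], and also almost everywhere by Ji and Liu [6, Theorem 3.3]. What we add is that the growth condition of [5] turns $d_k$ into a pointwise bound for $R_k$, and that this bound yields the entire theorem.

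In Section 2, we fix the setting and the assumptions. In Section 3, we recall the scheme and prove the theorem. The calculation for Lemma 1 is in Appendix A. Appendix B is not part of the proof; it concerns the reading of one assumption of [5].

## 2 Formulation of the optimal control problem

Let $\Omega\subseteq\mathbb R^n$ be open and bounded. We put $Z:=\Omega\times(0,T)$ in the parabolic case and $Z:=\Omega$ in the elliptic case. In the latter, all time derivatives, time integrals, and initial and terminal conditions are to be omitted. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ pairing and $\|\cdot\|$ for the $L^2(Z)$ norm.

Let $K_U\subseteq\mathbb R^m$ be compact with diameter $D$, and let $U_{ad}$ be the set of measurable maps $u:Z\to K_U$. The Hamiltonian is

$$H(z,y,w,p):=h(y)+g(w)+p\,f(z,y,w),$$

where $g$ is real-valued and lower semi-continuous. The function $h$ may also depend on $z$, as tracking terms do.

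For $u\in U_{ad}$, the state $y_u$ and the adjoint $p_u$ are defined by

$$(y_u',\varphi)+B(y_u,\varphi;t)=\big(f(\cdot,y_u,u),\varphi\big),\qquad y_u(\cdot,0)=y_0, \tag{1}$$

$$-(p_u',\varphi)+B(\varphi,p_u;t)=\big(\partial_yH(\cdot,y_u,u,p_u),\varphi\big),\qquad p_u(\cdot,T)=0, \tag{2}$$

for almost all $t$ and all $\varphi$ in a function space $\mathcal H$ on which $B$ is a bilinear form. As in [5], these equations are assumed to be uniquely solvable in a class of $\mathcal H$-valued functions that permits integration by parts in time; the usual choice is $W(0,T)$, see [12, Theorem 3.11]. The problem is to minimise

$$J(u):=\int_Z h(y_u)+g(u)\,dz$$

over $U_{ad}$, where $J$ is assumed to be finite and bounded from below.

Let $I\subseteq\mathbb R$ be the convex hull of the values of all states. For $u,v\in U_{ad}$, write $\delta u:=u-v$, $\delta y:=y_u-y_v$ and $\delta p:=p_u-p_v$. We assume the following, with a constant $c>0$ independent of $u$ and $v$.

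- **A.1)** For almost all $z$ and all $w\in K_U$, the functions $h$ and $f(z,\cdot,w)$ belong to $C^2(I)$.
- **A.2)** $\|\delta y\|\le c\|\delta u\|$ and $\|\delta p\|\le c\|\delta u\|$.
- **A.3)** $\int_0^T|(\delta y',\delta p)+B(\delta y,\delta p;t)|\,dt\le c\|\delta u\|^2$.
- **A.4)** $|p_u|\le c$ almost everywhere.
- **A.5)** For almost all $z$, we have $|\partial_yf(z,y_u(z),u(z))|\le c$, and $|\partial_{yy}f(z,s,u(z))|\le c$ and $|h''(s)|\le c$ for all $s$ between $y_u(z)$ and $y_v(z)$.
- **A.6)** For almost all $z$, the function $f(z,\cdot,\cdot)$ is continuous on $I\times K_U$.

These are the hypotheses of [5, Theorem 6], whose continuity requirement on $f$ is listed here as A.6). One point needs comment. In [5], the second-derivative bounds of A.5) are written for $s=y_u(z)$, but [5, Appendix A] applies them to a Taylor remainder, and hence at intermediate values $s$. We have stated them as they are used there. Appendix B shows that the two forms are equivalent when the state depends continuously on the control in the $L^\infty$ norm, and that in the general abstract setting the theorem is false without the intermediate values.

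## 3 The SQH scheme and its convergence

For $u,v\in U_{ad}$, we define the Hamiltonian frozen at $v$, and its decrease from $v$ to $u$, by

$$H_v(z,w):=H(z,y_v(z),w,p_v(z)),\qquad d(v,u)(z):=H_v(z,v(z))-H_v(z,u(z)).$$

For an iterate $u^k$, we abbreviate $y^k:=y_{u^k}$, $p^k:=p_{u^k}$ and $H_k:=H_{u^k}$. The augmented Hamiltonian is

$$K^k_\epsilon(z,w):=H_k(z,w)+\epsilon\,|w-u^k(z)|^2 .$$

As in [5], the scheme is run without a stopping test, and the pointwise minimisers in Step 2 are taken to be measurable.

---

**Algorithm 1 (SQH scheme)**

1. Fix $\epsilon=\epsilon_{\rm in}>0$, $\sigma>1$, $\zeta\in(0,1)$, $\eta>0$ and $u^0\in U_{ad}$. Set $k=0$.
2. Find $u\in U_{ad}$ such that $u(z)$ minimises $K^k_\epsilon(z,\cdot)$ over $K_U$ for almost all $z$. Set $\tau:=\|u-u^k\|^2$.
3. If $J(u^k)-J(u)<\eta\tau$, *reject* $u$ and set $\epsilon\leftarrow\sigma\epsilon$. Otherwise *accept* $u$: set $u^{k+1}:=u$ and $\epsilon_k:=\epsilon$, and then $\epsilon\leftarrow\zeta\epsilon$ and $k\leftarrow k+1$.
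4. Return to Step 2.

---

The differential equations are used only in the following lemma, which is proved in Appendix A.

**Lemma 1.** *Under A.1) to A.5), there is a $\theta>0$, depending only on $c$, such that for all $u,v\in U_{ad}$ the function $d(v,u)$ is integrable and*

$$\int_Z d(v,u)\,dz\le J(v)-J(u)+\theta\|u-v\|^2 .$$

We apply it once to the rejected steps and once to the accepted steps. Put $d_k:=d(u^k,u^{k+1})$ and $\bar\epsilon:=\max\{\epsilon_{\rm in},\sigma(\eta+\theta)\}$.

**Lemma 2.** *Under A.1) to A.5), Algorithm 1 generates an infinite sequence $(u^k)$ with $\epsilon_k\le\bar\epsilon$, and almost everywhere in $Z$ we have*

$$\epsilon_k|u^{k+1}-u^k|^2\le d_k\qquad\text{and}\qquad \lim_{k\to\infty}d_k=0 . \tag{3}$$

*Proof.* Comparing $u(z)$ with $u^k(z)$ in Step 2 gives $\epsilon|u-u^k|^2\le d(u^k,u)$, which contains the inequality in (3). By Lemma 1,

$$\epsilon\tau\le\int_Z d(u^k,u)\,dz\le J(u^k)-J(u)+\theta\tau. \tag{4}$$

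If $u$ is rejected, the right-hand side is less than $(\eta+\theta)\tau$, so $\epsilon<\eta+\theta$. The parameter $\epsilon$ grows only at a rejection, and then by the factor $\sigma$. Hence every run of rejections is finite, and $\epsilon$ never exceeds $\bar\epsilon$.

If $u$ is accepted, then $\eta\tau\le J(u^k)-J(u^{k+1})$. Summing (4) over the accepted steps gives

$$\int_Z\sum_{k=0}^\infty d_k\,dz\le\Big(1+\frac\theta\eta\Big)\Big(J(u^0)-\inf_{U_{ad}}J\Big)<\infty ,$$

where sum and integral commute because $d_k\ge0$. Thus $d_k\to0$ almost everywhere. $\square$

The last hypothesis is the growth condition [5, (8)], which we need only at accepted steps: for every $k$ there is an $r\ge\epsilon_k$ such that, for almost all $z$,

$$K^k_{\epsilon_k}(z,u^{k+1}(z))+r\,|w-u^{k+1}(z)|^2\le K^k_{\epsilon_k}(z,w)\qquad\text{for all }w\in K_U. \tag{5}$$

We measure the violation of the PMP at $u^k$ by the residual

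$$R_k(z):=H_k(z,u^k(z))-\min_{w\in K_U}H_k(z,w)\ \ge 0 .$$

**Theorem 3.** *Assume A.1) to A.6) and (5). Then the iterates of Algorithm 1 have the following properties.*

*(i) $R_k\to0$ almost everywhere. That is, for almost every $z\in Z$ and every $\mu>0$, there is a $\bar k$ such that*

$$H(z,y^k(z),u^k(z),p^k(z))\le H(z,y^k(z),w,p^k(z))+\mu\qquad\text{for all }w\in K_U,\ k\ge\bar k .$$

*(ii) Let a subsequence of $(u^k)$ converge in $L^2(Z)$ to $\bar u$. Then $\bar u\in U_{ad}$. With $\bar y:=y_{\bar u}$ and $\bar p:=p_{\bar u}$, we have $(y^k,u^k,p^k)\to(\bar y,\bar u,\bar p)$ almost everywhere along a further subsequence, and*

$$H(z,\bar y(z),\bar u(z),\bar p(z))=\min_{w\in K_U}H(z,\bar y(z),w,\bar p(z))\qquad\text{for almost all }z\in Z .$$

*Proof.* (i) Fix a point $z$ at which (3) and (5) hold for all $k$, and omit it from the notation. For $w\in K_U$, we use in turn (5), the triangle inequality, and Lemma 2:

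$$H_k(u^{k+1})-H_k(w)\le\epsilon_k\big(|w-u^k|^2-|w-u^{k+1}|^2\big)\le2D\,\epsilon_k|u^{k+1}-u^k|\le2D\sqrt{\bar\epsilon\,d_k}.$$

Adding $d_k=H_k(u^k)-H_k(u^{k+1})$ and maximising over $w$, we obtain

$$R_k\le d_k+2D\sqrt{\bar\epsilon\,d_k}\ \longrightarrow\ 0 . \tag{6}$$

(ii) Since $K_U$ is closed, $\bar u\in U_{ad}$. By A.2), the triples $(y^k,u^k,p^k)$ converge to $(\bar y,\bar u,\bar p)$ in $L^2(Z)$ along the given subsequence, and hence almost everywhere along a further one. By A.1), A.6) and the assumption on $g$, the Hamiltonian is lower semi-continuous in $(y,w,p)$, and continuous in $(y,p)$ for fixed $w$. Therefore, for almost every $z$ and all $w\in K_U$, we have along this subsequence

$$H(z,\bar y,\bar u,\bar p)\le\liminf_k H_k(z,u^k(z))\le\lim_k\big(H_k(z,w)+R_k(z)\big)=H(z,\bar y,w,\bar p).\qquad\square$$

Theorem 3 contains [5, Theorem 6]. Part (ii) is the first assertion of that theorem. Its second assertion, [5, (9)], is part (i) restricted to the indices $k+1$ with $k$ in the subsequence of (ii). As in [5], the existence of an accumulation point is not claimed.

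The following example illustrates (5) by the standard growth estimate for strongly convex functions.

**Example 4.** Let $K_U$ and $H_k(z,\cdot)$ be convex. Put $\Phi:=K^k_{\epsilon_k}(z,\cdot)$ and $a:=u^{k+1}(z)$. For $w\in K_U$ and $0<\lambda<1$,

$$\Phi(a)\le\Phi(a+\lambda(w-a))\le(1-\lambda)\Phi(a)+\lambda\Phi(w)-\epsilon_k\lambda(1-\lambda)|w-a|^2 .$$

Subtracting $\Phi(a)$, dividing by $\lambda$ and letting $\lambda\to0$ gives (5) with $r=\epsilon_k$. This covers the $L^2$–$L^1$ cost that is treated case by case in [5, Example 7].

## Conclusion

Under A.1) to A.6) and the growth condition (5), the convergence theorem for the SQH scheme was reduced to the summability of the Hamiltonian decreases and the pointwise bound (6). The argument passes to the limit in the Hamiltonian only once, and it gives almost everywhere convergence of the PMP residual for the whole sequence of iterates.

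## A Proof of Lemma 1

*Proof.* We omit the argument $z$ and put $\delta f:=f(y_u,u)-f(y_v,v)$. The difference of the two state equations (1), tested with $\psi=p_u$ or $\psi=\delta p$, reads

$$\int_Z\psi\,\delta f\,dz=\int_0^T(\delta y',\psi)+B(\delta y,\psi;t)\,dt .$$

For $\psi=p_u$, we integrate by parts in time, using $\delta y(\cdot,0)=0$ and $p_u(\cdot,T)=0$, and apply (2) with $\varphi=\delta y$. For $\psi=\delta p$, we apply A.3). This gives

$$\int_Z p_u\,\delta f\,dz=\int_Z\partial_yH(y_u,u,p_u)\,\delta y\,dz,\qquad \int_Z\delta p\,\delta f\,dz\le c\|\delta u\|^2. \tag{7}$$

By Taylor's theorem in the single variable $y$, together with A.1), A.4) and A.5), the remainder

$$\rho:=H(y_u,u,p_v)-H(y_v,u,p_v)-\partial_yH(y_u,u,p_v)\,\delta y$$

satisfies $|\rho|\le\frac12(c+c^2)(\delta y)^2$. Using the definition of $H$ and then $p_v=p_u-\delta p$, we have pointwise

$$\begin{aligned}
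&\big[h(y_u)+g(u)\big]-\big[h(y_v)+g(v)\big]+d(v,u)\\
&\qquad=H(y_u,u,p_v)-H(y_v,u,p_v)-p_v\,\delta f\\
&\qquad=\big[\partial_yH(y_u,u,p_u)\,\delta y-p_u\,\delta f\big]+\rho-\partial_yf(y_u,u)\,\delta p\,\delta y+\delta p\,\delta f .
\end{aligned}$$

The two cost integrands and the last line are integrable, so $d(v,u)$ is integrable too. By (7), the bracket in the last line has integral zero. We estimate the other three terms by the bound on $\rho$, by A.5) and the Cauchy–Schwarz inequality, and by (7), respectively:

$$J(u)-J(v)+\int_Z d(v,u)\,dz\le\tfrac12(c+c^2)\|\delta y\|^2+c\,\|\delta p\|\,\|\delta y\|+c\|\delta u\|^2 .$$

By A.2), the lemma holds with $\theta:=\frac12(c+c^2)c^2+c^3+c$. $\square$

## B Discussion of Assumption A.5)

Let A.5′) denote A.5) with the second-derivative bounds required only at $s=y_u(z)$, as printed in [5]. We make two observations.

**If A.1) holds and $u\mapsto y_u$ is continuous from $(U_{ad},\|\cdot\|)$ to $L^\infty(Z)$, then A.5′) implies A.5).**

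Fix $u,v\in U_{ad}$ and an integer $L$ with $|x_1|<L$ on $\Omega$. For $-L\le a\le b\le L$, let $y_{ab}$ be the state of the control that equals $u$ where $a<x_1<b$ and equals $v$ elsewhere. The map $(a,b)\mapsto y_{ab}$ is uniformly continuous into $L^\infty(Z)$. Hence, for almost every $z$, the values $y_{ab}(z)$ at rational $(a,b)$ extend to a continuous function $Y_z(a,b)$, with $Y_z(x_1,x_1)=y_v(z)$ and $Y_z(-L,L)=y_u(z)$.

We apply A.5′) to these countably many controls. For almost every $z$, it gives the bounds with control value $u(z)$ at $s=Y_z(a,b)$, for all rational $a<x_1<b$. By the intermediate value theorem on the rectangle $[-L,x_1]\times[x_1,L]$, every $s$ between $y_v(z)$ and $y_u(z)$ is a limit of such values. The bounds pass to the limit by A.1).

**In the general setting of Section 2, Theorem 3(ii) is false with A.5′) in place of A.5).**

Take $Z=\Omega=(0,1)$, $\mathcal H=L^2(\Omega)$ and $B(y,\varphi)=(y,\varphi)$, so that (1) reads $y=f(y,u)$. Let $K_U=[-1,1]$, $h(y)=y$, $g(w)=|w+1|$ and $S(w)=2\max(-w,0)$. Choose a smooth non-decreasing function $\chi$ that equals $\frac14$ on $(-\infty,0]$ and $1$ on $[\frac14,\infty)$, and put

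$$f(y,w):=S(w)\,\chi\big(y/S(w)\big)\quad\text{for }w<0,\qquad f(y,w):=0\quad\text{for }w\ge0 .$$

The only fixed point of $\chi$ is $1$, so $y_u=S(u)$ and $J(u)=1+\int_\Omega|u|\,dx$. Both $\partial_yf$ and $\partial_{yy}f$ vanish at $(y_u,u)$, and $p_u=1$. Thus A.1) to A.4), A.5′) and A.6) hold. For $v\ge0$, the function $H_v(w)=1+\max(w,w/2)$ is convex, so Example 4 gives (5) at non-negative iterates.

Run Algorithm 1 with $u^0=\frac14$, $\epsilon_{\rm in}=4$, $\eta=1$, $\zeta=\frac18$ and $\sigma=16$. At a constant iterate $v\in(0,\frac14]$, the value $\epsilon=1/v$ produces the trial control $v/2$, which is accepted. The value $\epsilon=1/(16v)$ produces $-3v$, which is rejected. These two cases alternate, so $u^k=2^{-k-2}\to\bar u=0$. However, $H_{\bar u}(0)=1>\frac12=H_{\bar u}(-1)$, so $\bar u$ violates the PMP.
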